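\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\AG}{\begin{bmatrix}A&G\end{bmatrix}}
\newcommand{\done}{\hfill$\Box$}

\title{Simultaneous input \&\ state estimation, sensor switching\\ and the price of unstable zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous input and state estimation recovers the state of a linear system, together with $m$ unmodeled inputs, from noisy sensors. With exactly $m$ sensors it fails whenever they have an unstable transmission zero. We ask how many readings per step it takes to overcome such zeros by switching among $p$ sensors, and how accurate the result can be. The plant is time-invariant and reachable, the sensor noises are independent, the usual rank condition holds, and the estimator which reads every sensor is stable. We show that any average budget $k>m$ suffices. An explicit schedule with average below $k$ keeps the error covariance, at all times and in all directions, within a factor $e\frac{p-m}{k-m}\mu^{1/(k-m)}$ of the all-sensor covariance. Here $\mu$ is a determinant ratio of the all-sensor filter, and the state dimension does not otherwise enter. When $k-m$ is an integer dividing $p-m$, this is optimal over plants up to the factor $e$. For each individual plant, the least error as $k\downarrow m$ is $\exp[(2h_*+o(1))/(k-m)]$, where $h_*$ is the infimum, over periodic schedules of $m$ sensors, of the log-product per step of the unstable zeros. Finally, once $k$ exceeds a constant multiple of $m+\log\mu$, a factor of order $p/k$ is attainable with at most $k$ readings at every step.
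\end{abstract}

\section{Introduction}
Simultaneous Input and State Estimation (SISE) concerns a known linear system driven by an $m$-dimensional disturbance, $\{d_t\}$, about which nothing is assumed. The algorithms of Kitanidis \cite{Kit}, Gillijns and De~Moor \cite{GDMa,GDMb} and Yong, Zhu and Frazzoli \cite{YZF} give minimum-variance estimates whose errors do not depend on the disturbance. Abooshahab, Alyaseen, Bitmead and Hovd \cite{AABH} characterized their stability. With $m$ sensors, the square case, SISE inverts the plant and inherits its zeros as poles. With more sensors, it is stable exactly when the extra ones detect the unstable modes of that inverse.

Those authors go on to ask what can be done when SISE is unstable, and they propose an inner-outer factorization. There is a limit to any remedy which reprocesses the same measurements. A zero outside the unit circle comes with a disturbance which drives the state to infinity and leaves no trace in the output. If the error is to be bounded for every disturbance, something else has to be measured.

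This paper determines how much else. Suppose that $p$ sensors are installed and that together they give a stable estimator, although every square subset may have unstable zeros. Readings are costly, so only some sensors are polled at each step. The average number polled, $k$, then varies continuously between the square and non-square cases of \cite{AABH}, and we seek the best accuracy as a function of $k$.

Sensor scheduling has mostly been studied without unknown inputs. Known results include bounds for random schedules \cite{Gupta}, approximation by periodic schedules \cite{Mo}, triggering on the variance \cite{Trimpe}, and stabilization by switching among sensors which are individually insufficient \cite{Jawaid,Sakha}. Siami, Olshevsky and Jadbabaie \cite{Siami} used spectral sparsification \cite{BSS} to approximate a Gramian at the end of a finite horizon. A filter must be accurate at every time, while new unknowns keep arriving. The closest earlier result is the online row sampling of Cohen, Musco and Pachocki \cite{CMP}, which approximates every prefix of a stream of rows by a reweighted sample whose size is a multiple of a log-determinant. That guarantee does not reach rates near $m$, where the zeros govern the answer, and it does not limit the readings in a single step. We know of no earlier sharp relation between reading rate and accuracy for SISE.

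\subsection*{Contributions \&\ organization}
We treat reachable time-invariant plants with independent sensor noises, under the usual SISE rank condition, and assume that the all-sensor estimator is stable. Schedules do not depend on the measured values. The \emph{loss} of a schedule is the largest factor by which its error covariance ever exceeds the all-sensor covariance, in any direction.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:square} considers square schedules and defines $h_*$, which measures the instability that switching among square sets cannot remove. Section~\ref{sec:nonsquare} has the main results. A threshold rule attains a rate below $k$ with loss at most $e\frac{p-m}{k-m}\mu^{1/(k-m)}$, where $\mu$ is computed from the all-sensor Riccati equation. Examples show that only the factor $e$ could be improved when $k-m$ is an integer dividing $p-m$. For every plant, $(k-m)$ times the logarithm of the least loss tends to $2h_*$ as $k\downarrow m$. Section~\ref{sec:cap} imposes the budget at every step and obtains a loss of order $p/k$ once $k$ exceeds a constant multiple of $m+\log\mu$. Section~\ref{sec:upshots} draws consequences and says what remains open. Proofs are in the Appendix.

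\section{Problem statement}\label{sec:problem}
Consider
\begin{align}
x_{t+1}&=Ax_t+Gd_t+w_t,\label{eq:state}\\
y_t&=Cx_t+Hd_t+v_t,\label{eq:output}
\end{align}
with $x_t\in\mathbb R^n$, $d_t\in\mathbb R^m$, $y_t\in\mathbb R^p$ and $p>m\geq1$. The sequence $\{d_t\}$ is arbitrary. The initial state and the white noises $\{w_t\}$ and $\{v_t\}$ are independent and have zero mean. The noise covariances are $Q\geq0$ and $R>0$. Each row of \eqref{eq:output} is a sensor. We write $D=\begin{bmatrix}C&H\end{bmatrix}$, with rows $a_i^T$, and $C_S$, $H_S$ for the rows indexed by a set $S$. Inequalities between symmetric matrices are in the semidefinite order.

\begin{assumption}\label{ass:basic}
$\rank H=m$, the pair $[A,\begin{bmatrix}G&Q^{1/2}\end{bmatrix}]$ is reachable, and $R$ is diagonal. The sensors are scaled so that $R=I$.
\end{assumption}
Zero direct feedthrough, with $\rank CG=m$ and $[A,Q^{1/2}]$ reachable, is included. Take $Ax_{t-1}+w_{t-1}$ as the state and $d_{t-1}$ as the input, so that $(A,G,C,0)$ becomes $(A,AG,C,CG)$.

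A \emph{base} is a set $B$ of $m$ sensors with $H_B$ invertible. A \emph{schedule} $\cS=(S_0,S_1,\dots)$ lists the sensors read at each time. Every $S_t$ must contain a base, since otherwise $d_t$ has no unbiased estimate at time $t$. Once a base $B_t\subseteq S_t$ is chosen, the other readings are called \emph{spare}. Put
\[
\Omega(Y,S)=\diag(Y^{-1},0_m)+\sum_{i\in S}a_ia_i^T.
\]
In information form, the covariance recursion of SISE \cite{GDMb} is
\begin{align}\label{eq:sise}
\Sigma_t=\Omega(X_t,S_t)^{-1},\qquad X_{t+1}=\AG\Sigma_t\AG^T+Q.
\end{align}
Here $X_t$ is the predicted state covariance and $\Sigma_t$ is the joint filtered covariance of $(x_t,d_t)$. Its state block is denoted $P_t$. Reachability ensures that $X_t>0$ implies $X_{t+1}>0$. By the Gauss--Markov theorem, $\Sigma_t$ is the least error covariance among linear estimators which use these readings and are unbiased for all disturbances.

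Let the columns of $U$ be an orthonormal basis of $\ker H^T$, and set
\[
\hat A=A-G(H^TH)^{-1}H^TC,\qquad C_2=U^TC,\qquad \hat Q=Q+G(H^TH)^{-1}G^T.
\]
When every sensor is read, \eqref{eq:sise} is the Riccati equation \cite[Theorem~4 and its proof]{AABH}
\begin{align}\label{eq:rde}
X_{t+1}=\hat A\left[X_t-X_tC_2^T(C_2X_tC_2^T+I)^{-1}C_2X_t\right]\hat A^T+\hat Q.
\end{align}
We impose the stability condition found there.
\begin{assumption}\label{ass:det}
$[\hat A,C_2]$ is detectable.
\end{assumption}
The pair $[\hat A,\hat Q^{1/2}]$ is reachable, so \eqref{eq:rde} converges to a limit $X>0$. Let $\Sigma$ and $P$ be the corresponding filtered covariances. We start every schedule from $X_0=X$, so that $X_t\geq X$ and $\Sigma_t\geq\Sigma$. A different initial covariance changes all covariances by at most a constant factor. The \emph{rate}, \emph{loss} and \emph{mean error} of a schedule are, respectively,
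\[
\limsup_{N\to\infty}\frac1N\sum_{t<N}|S_t|,\qquad
\inf\{\gamma:\Sigma_t\leq\gamma\Sigma\text{ for all }t\},\qquad
\limsup_{N\to\infty}\frac1N\sum_{t<N}\tr\Sigma_t.
\]
For real $k>m$, let $\gamma^*(k)$ and $E^*(k)$ be the infima of the loss and of the mean error over schedules of rate strictly below $k$. Then $\tr\Sigma\leq E^*(k)\leq\gamma^*(k)\tr\Sigma$.

\begin{lemma}\label{lem:stable}
Subject to Assumptions~\ref{ass:basic} and \ref{ass:det}, SISE is exponentially stable under every schedule of finite loss.
\end{lemma}

\section{Square switching}\label{sec:square}
A square schedule $\cB=(B_0,B_1,\dots)$ reads only a base at each time. Solving its readings for $d_t$ gives
\begin{align}\label{eq:inverse}
x_{t+1}=A_{B_t}x_t+GH_{B_t}^{-1}(y_{B_t,t}-v_{B_t,t})+w_t,\qquad A_B=A-GH_B^{-1}C_B.
\end{align}
These readings are used up in finding $d_t$. Thus $P_t=X_t$, and SISE simulates \eqref{eq:inverse}. For a fixed base, its poles are the eigenvalues of $A_B$, which are the zeros of that square system \cite[Theorem~3]{AABH}.

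For a square schedule of period $T$, we call the eigenvalues $z_1,\dots,z_n$ of $\Phi=A_{B_{T-1}}\cdots A_{B_0}$ its zeros. Define
\begin{align}\label{eq:h}
h(\cB)=\frac1T\sum_{i=1}^n\log^+|z_i|,\qquad h_*=\inf h(\cB),
\end{align}
where $\log^+=\max(0,\log)$ and the infimum is over all periodic square schedules. Writing $h(B)$ for a constant schedule, we have
\begin{align}\label{eq:hbounds}
\min_B\log^+|\det A_B|\leq h_*\leq\min_Bh(B).
\end{align}

The use of periodic time variation to move zeros is familiar in control \cite{KPT}. Here it sometimes removes the instability altogether. Take the state $(d_{t-1},d_{t-2})$ and two sensors measuring
\[
d_t+d_{t-1}+2d_{t-2}\qquad\text{and}\qquad d_t+2d_{t-1}.
\]
Each has $h(B)=\log2$. When they alternate,
\[
\Phi=\begin{bmatrix}-1&-2\\1&0\end{bmatrix}\begin{bmatrix}-2&0\\1&0\end{bmatrix}=\begin{bmatrix}0&0\\-2&0\end{bmatrix},
\]
and SISE is deadbeat. For the sensors $d_t-2d_{t-1}$ and $d_t-3d_{t-1}$, however, \eqref{eq:hbounds} gives $h_*=\log2$. No square schedule is stable, and spare readings are needed.

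\section{Non-square switching}\label{sec:nonsquare}
Two numbers computed from the all-sensor filter control the results:
\begin{align}\label{eq:mu}
\mu=\min_B\mu_B,\quad\text{where }\ \mu_B=\frac{\det X}{\det P}\,\frac{\det H^TH}{\det H_B^TH_B},\qquad\text{and}\qquad \ell=\tr D\Sigma D^T.
\end{align}
For Gaussian noise, $\frac12\log\mu_B$ is the information per step which the other sensors add to base $B$. The number $\ell$ counts the degrees of freedom which the filter fits to each new measurement vector.

\begin{lemma}\label{lem:mu}
Subject to Assumptions~\ref{ass:basic} and \ref{ass:det}, $\log\mu_B\geq2h(B)$ for every base, and $m\leq\ell\leq m+\log\mu$. If $A$ is stable, $q=\rank Q$, and $\mathcal T(z)$ is the transfer function from the disturbance and the normalized process noise to $y$, then
\[
\mu_B\det H_B^TH_B\leq\left(1+\frac{\|\mathcal T\|_2^2}{m+q}\right)^{m+q}.
\]
\end{lemma}
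So, for a stable plant, $\mu$ is bounded by input-output data, whatever the order of the realization.

\subsection{A threshold rule}
A natural rule reads a sensor when the variance of its predicted value exceeds a threshold \cite{Trimpe}. This overlooks directions in which many weak readings add up to a large amount of information. We therefore apply the threshold to an auxiliary filter in which \emph{every skipped sensor subtracts information}. Neglected directions then grow in the auxiliary covariance until they trigger a reading. The device is a form of the lower barrier of \cite{BSS}, and the readings will be counted through a log-determinant, as in \cite{CMP}.

The rule takes bases $B_t$, sets of available sensors $\cP_t\supseteq B_t$, a threshold $g>0$ and a number $\theta\in(0,1)$. Set $Y_0=X$. At time $t$:
\begin{enumerate}
\item Read $B_t$ and set $Z=\Omega(Y_t,B_t)^{-1}$.
\item For each $i\in\cP_t\setminus B_t$ in turn,
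\[
\begin{array}{lll}
\text{if }a_i^TZa_i>g,&\text{read sensor }i\text{ and set}&Z^{-1}\leftarrow Z^{-1}+a_ia_i^T,\\[2pt]
\text{otherwise,}&\text{skip sensor }i\text{ and set}&Z^{-1}\leftarrow Z^{-1}-(\theta/g)\,a_ia_i^T.
\end{array}
\]
\item Set $Y_{t+1}=\AG Z\AG^T+Q$.
\end{enumerate}
No measured values are involved. The estimates come from ordinary SISE applied to the selected readings.

\begin{theorem}\label{thm:rule}
Subject to Assumptions~\ref{ass:basic} and \ref{ass:det}, let $m<k<p$ and let $B$ be a base. Run the rule with $B_t=B$, all sensors available, and
\[
\theta=\frac{k-m}{p-m},\qquad 1+g=e\,\mu_B^{1/(k-m)}.
\]
The resulting schedule has rate below $k$, makes fewer than $kN$ readings in the first $N$ steps for every $N\geq1$, and has loss at most $(1+g)/\theta$. In particular,
\begin{align}\label{eq:main}
\gamma^*(k)\leq e\,\frac{p-m}{k-m}\,\mu^{1/(k-m)}.
\end{align}
\end{theorem}
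The ratio $(p-m)/(k-m)$ is the ordinary cost of averaging fewer readings. The power of $\mu$ allows for the growth of errors between readings. Both occur together.

\begin{theorem}\label{thm:sharp}
Let $k=m+n/j$, where $n$ and $j$ are positive integers and $n$ divides $p-m$. For every $\mu_0>1$ and $\delta>0$, there is a plant of order $n$ satisfying Assumptions~\ref{ass:basic} and \ref{ass:det}, with $A$ nilpotent, $Q=0$ and $|\mu-\mu_0|<\delta$, for which
\[
\gamma^*(k)\geq\frac{1-\delta}{j}\,\frac{p-m}{k-m}\,\mu^{1/(k-m)}.
\]
\end{theorem}
For $j=1$, this matches \eqref{eq:main} up to the factor $e$, uniformly in the dimensions and in $\mu$. Recall that $\gamma^*(k)$ refers to rates strictly below $k$; the proof uses this. The plants have finite impulse response, so the growth of errors comes from their zeros.

\subsection{Nearly square case}
Theorem~\ref{thm:sharp} describes the worst plants. When spare readings are rare, the exponent can be found for every plant.

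\begin{theorem}\label{thm:law}
Subject to Assumptions~\ref{ass:basic} and \ref{ass:det},
\[
\lim_{k\downarrow m}(k-m)\log\gamma^*(k)=\lim_{k\downarrow m}(k-m)\log E^*(k)=2h_*.
\]
Both limits are unchanged if schedules may read at most $m+1$ sensors at any one time.
\end{theorem}
With one spare reading per $N$ steps on average, the least error is therefore $e^{2h_*N+o(N)}$. For the second example of Section~\ref{sec:square}, it is $4^{N+o(N)}$. The exponent does not depend on the noise covariances. It is approached by switching among bases to make $h(\cB)$ nearly minimal and placing the spare readings by the threshold rule.

The form of the result recalls the data-rate theorem \cite{NairEvans}, in which the unstable poles fix the number of bits needed for stabilization. Here the unstable zeros fix the number of spare readings needed for a given accuracy, after switching has reduced them as far as possible.

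\section{A budget at every step}\label{sec:cap}
The threshold rule controls the average number of readings but may take many at once. We now require $|S_t|\leq k$ for every $t$, and still seek bounds free of the state dimension. The benchmark is $p/k$, which is the loss for $p$ identical sensors measuring a scalar $d_t$.

The first schedule is randomized. It applies volume sampling, a method of static experimental design \cite{AB,DLM}, to each measurement update.
\begin{theorem}\label{thm:volume}
Subject to Assumptions~\ref{ass:basic} and \ref{ass:det}, let $k$ be an integer with $\ell+1<k\leq p$. At each time, draw $S_t$ from the sets of exactly $k$ sensors, with probability proportional to $\det\Omega(X_t,S_t)$. Then, with the expectation taken over these draws,
\[
\E\,\Sigma_t\leq\frac{p}{k-1-\ell}\,\Sigma\qquad\text{for all }t.
\]
\end{theorem}
For example, the factor is at most $2p/k$ when $k\geq2(m+1+\log\mu)$. At the cost of larger constants, the expectation can be removed.

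\begin{theorem}\label{thm:cap}
Subject to Assumptions~\ref{ass:basic} and \ref{ass:det}, let $5000\,\ell\leq k\leq p$. There is a schedule with $|S_t|\leq k$ for every $t$ whose loss is at most $300\,p/k$.
\end{theorem}
The proof uses the all-sensor filter to reduce the requirements at all times to one matrix inequality. That inequality is met by a refinement, due to Kyng, Luh and Song \cite{KLS}, of the solution of the Kadison--Singer problem \cite{MSS}. It is an existence proof, and the constants have not been optimized.

By Lemma~\ref{lem:mu}, a constant multiple of $m+\log\mu$ sensors per step suffices in Theorem~\ref{thm:cap}. This order cannot be lowered in general. On the plants of Theorem~\ref{thm:sharp} with $j=1$, reading at most $k-1$ sensors per step incurs a loss of at least $(1-\delta)(p/k)\mu^{1/(k-m)}$.

\section{Upshots}\label{sec:upshots}
\subsection{Smoothing and time-varying systems}
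The proofs of Theorems~\ref{thm:rule} and \ref{thm:cap} compare the information matrices of the whole past trajectory. The same schedules therefore meet the same bounds for smoothed estimates of states and disturbances, at every lag.

The threshold rule does not rely on time invariance. Suppose that $R_t=I$, $\rank H_t=m$ and $\begin{bmatrix}A_t&G_t&Q_t^{1/2}\end{bmatrix}$ has full row rank. Choose bases $B_t$ and evaluate $\mu_{B_t}$ along the all-sensor recursion. If the upper time average of $\log\mu_{B_t}$ is finite, use it in place of $\log\mu_B$. The proof of Theorem~\ref{thm:rule} then gives a rate below $k$ and the same loss, relative to the all-sensor covariance at each time. The proof also allows $m=0$, with an empty base, which is the Kalman filter.

\subsection{Zeros and reading rate}
The detectability condition of \cite{AABH} concerns the sensors which are installed. Under that condition, an arbitrarily small surplus of readings over $m$ makes SISE stable. The unstable zeros then determine the accuracy: by Theorem~\ref{thm:law}, the error grows exponentially in the reciprocal of the surplus exactly when $h_*>0$.

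Two questions are left open. We give no procedure for computing $h_*$ in general, only the bounds \eqref{eq:hbounds} and those from particular periodic schedules. Also, for a budget between $m+1$ and $\ell+1$ imposed at every step, Theorem~\ref{thm:law} provides a finite loss, but we have not shown that this loss can be made independent of the state dimension.

\section{Appendix}
\subsection*{Information matrices}
Write $w_t=Q^{1/2}\omega_t$, with $Q^{1/2}$ of full column rank. Collect the unknowns up to time $t$ in
\[
\xi=(X^{-1/2}x_0,\ \omega_0,\dots,\omega_{t-1},\ d_0,\dots,d_t),
\]
and let $|\xi|_0$ be the Euclidean norm of $\xi$ with the disturbances omitted. For $s\leq t$, write $(x_s,d_s)=L_s\xi$. Define the information matrix of a schedule by
\begin{align}\label{eq:info}
\xi^T\Lambda_t(\cS)\xi=|\xi|_0^2+\sum_{s\leq t}\sum_{i\in S_s}(a_i^TL_s\xi)^2.
\end{align}
We build this form in time order, and allow the spare terms to carry real weights. Let $\Lambda$ be the matrix built so far and, during step $t$, let $Z=L_t\Lambda^{-1}L_t^T$. There are two operations.

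\smallskip\noindent\emph{(a) Adding a base.} Suppose that $\Lambda>0$ at the end of step $t-1$, and put $Y=\AG Z\AG^T+Q$. Adjoin the unknowns $\omega_{t-1}$ and $d_t$, the term $|\omega_{t-1}|^2$, and the terms of a base $B$. Replace the variable $d_t$ by $C_Bx_t+H_Bd_t$. This change is block triangular with determinant $\det H_B$, and it turns the new matrix into $\diag(\Lambda,I,I)$. So the new matrix is positive definite, the determinant is multiplied by $\det H_B^TH_B$, and the new $Z$ is $\Omega(Y,B)^{-1}$. At $t=0$ the same holds, starting from $\Lambda=I$ and $Y=X$.

\smallskip\noindent\emph{(b) Adding sensor $i$ with weight $c$.} Put $\sigma=a_i^TZa_i$. The determinant is multiplied by $1+c\sigma$. If this factor is positive, then $\Lambda$ stays positive definite and, by the matrix inversion lemma, $Z^{-1}$ becomes $Z^{-1}+c\,a_ia_i^T$.

\smallskip
With unit weights, these operations reproduce \eqref{eq:sise}. Hence $\Sigma_t=L_t\Lambda_t(\cS)^{-1}L_t^T$. For a schedule $\cS$ containing the square schedule $\cB$, define
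\begin{align}\label{eq:J}
J_t(\cS)=\log\frac{\det\Lambda_t(\cS)}{\det\Lambda_t(\cB)}=\sum\log(1+\sigma),
\end{align}
where the sum is over the spare readings up to time $t$.

Suppose that all sensors are read and $B_t=B$. At each step, the base gives $\det Z=\det X/\det H_B^TH_B$. The step ends with $\det\Sigma=\det P/\det H^TH$, by a Schur complement. Thus
\begin{align}\label{eq:Jall}
J_t(\text{all})=(t+1)\log\mu_B.
\end{align}

\begin{lemma}\label{lem:rule}
Let $\cS$ be produced by the threshold rule, and let $\cP$ be the schedule which reads all available sensors. Let $\nu_t$ and $\kappa_t$ count the spare readings and the skips up to time $t$. Then the rule is well defined, and
\[
\Lambda_t(\cP)\leq(1+g/\theta)\Lambda_t(\cS),\qquad
\nu_t\log(1+g)+\kappa_t\log(1-\theta)\leq J_t(\cS).
\]
\end{lemma}
\emph{Proof.} The rule performs operations (a) and (b) for the matrix
\[
\Gamma_t=\Lambda_t(\cS)-(\theta/g)\left[\Lambda_t(\cP)-\Lambda_t(\cS)\right].
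\]
A spare reading has factor greater than $1+g$. A skip has factor at least $1-\theta>0$. So positive definiteness is never lost, and $\Gamma_t>0$ gives the first inequality. Further,
\[
(1+g)^{\nu_t}(1-\theta)^{\kappa_t}\det\Lambda_t(\cB)\leq\det\Gamma_t\leq\det\Lambda_t(\cS),
\]
which is the second.\done

\begin{lemma}\label{lem:lower}
Let $\cS$ contain $\cB$, and let $z_i$ be the eigenvalues of $\Phi=A_{B_{t-1}}\cdots A_{B_0}$. Then
\[
J_t(\cS)\geq2\sum_i\log^+|z_i|+\log\frac{\det X}{2^n\det P_t}.
\]
\end{lemma}
\emph{Proof.} Choose coordinates for $\xi$ whose first block is $x_t$. The determinant of an information matrix is the determinant of its lower right block divided by that of the covariance of $x_t$. The lower right block for $\cS$ dominates that for $\cB$. Hence $J_t(\cS)\geq\log(\det P_t'/\det P_t)$, where $P_t'$ is the covariance under $\cB$.

Under $\cB$, the filtered and predicted state covariances coincide. So $P_t'\geq X$ and, by \eqref{eq:inverse}, $P_t'\geq\Phi X\Phi^T$. Averaging these, with $\tilde\Phi=X^{-1/2}\Phi X^{1/2}$,
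\[
\det P_t'\geq2^{-n}\det X\,\det(I+\tilde\Phi\tilde\Phi^T)\geq2^{-n}\det X\prod_i\max(1,|z_i|)^2.
\]
The last step is Weyl's inequality between products of eigenvalues and of singular values.\done

\subsection*{Proof of Lemma~\ref{lem:stable}}
Let $\Psi_t$ be the transition matrix of the prediction error from time $t$ to $t+n$. Then $X_{t+n}=\Psi_tX_t\Psi_t^T+N_t$, where $N_t$ is the error covariance which the same gains give when $x_t$ is known. So $N_t$ dominates the $n$th iterate of \eqref{eq:rde} from zero, which is positive definite by reachability. If the loss is $\gamma$, then $X\leq X_t\leq\gamma X$. It follows that $\|X_{t+n}^{-1/2}\Psi_tX_t^{1/2}\|\leq c$ for some $c<1$ independent of $t$. Over fewer than $n$ steps, the corresponding norm is at most one. Multiplying these bounds gives exponential decay.\done

\subsection*{Proof of Lemma~\ref{lem:mu}}
Apply Lemma~\ref{lem:lower} to the all-sensor schedule with $B_t=B$, use \eqref{eq:Jall}, and let $t\to\infty$. This gives $\log\mu_B\geq2h(B)$.

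Since $D^TD=\Sigma^{-1}-\diag(X^{-1},0)$, we have $\ell=m+\tr(I-X^{-1}P)$. The eigenvalues of $X^{-1}P$ lie in $(0,1]$, and $H^TH\geq H_B^TH_B$. Hence
\[
0\leq\ell-m\leq\log(\det X/\det P)\leq\log\mu_B.
\]

Finally, the all-sensor matrix $\Lambda_t$ has determinant $(\mu_B\det H_B^TH_B)^{t+1}$ and dimension $(m+q)t+O(1)$. For stable $A$, its trace is at most $(q+\|\mathcal T\|_2^2)t+O(1)$. Apply the arithmetic-geometric mean inequality to its eigenvalues and let $t\to\infty$.\done

\subsection*{Proof of Theorem~\ref{thm:rule}}
As $\mu_B\geq1$, the threshold is positive. By Lemma~\ref{lem:rule}, the loss is at most $1+g/\theta\leq(1+g)/\theta$.

To count the readings, define the increasing affine function
\[
\phi(r)=r\log(1+g)+(p-m-r)\log(1-\theta).
\]
We have $\nu_t+\kappa_t=(p-m)(t+1)$ and $J_t(\cS)\leq J_t(\text{all})$. Lemma~\ref{lem:rule} and \eqref{eq:Jall} therefore give $\phi(\nu_t/(t+1))\leq\log\mu_B$ for every $t$. On the other hand,
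\[
\phi(k-m)=\log\mu_B+(p-m)\left[\theta+(1-\theta)\log(1-\theta)\right]>\log\mu_B.
\]
So $\nu_t/(t+1)$ is bounded by a constant smaller than $k-m$.\done

\subsection*{Proof of Theorem~\ref{thm:sharp}}
Put $\lambda=\mu_0^{1/(2n)}$ and $r=(p-m)/n$. For small $\eta>0$, take
\[
x_{1,t+1}=\eta\,d_{1,t},\qquad x_{i+1,t+1}=\lambda x_{i,t}\quad(1\leq i<n).
\]
Sensor~1 measures $d_{1,t}-(\lambda/\eta)x_{n,t}$, which has transfer function $1-\lambda^nz^{-n}$. Sensors $2,\dots,m$ measure the other disturbances. Each state coordinate is measured by $r$ further sensors. Both assumptions hold.

The only base is $B=\{1,\dots,m\}$, and $A_B$ is $\lambda$ times a cyclic permutation. If the diagonal matrix $N_t$ counts the readings of each coordinate, then
\[
P_t^{-1}=X_t^{-1}+N_t,\qquad X_{t+1}=A_BP_tA_B^T+\eta^2e_1e_1^T.
\]
This recursion preserves diagonal matrices, so its limits $X$ and $P$ for $N_t=rI$ are diagonal. The entries $1/P_{ii}$ lie between $r$ and $r/(1-\lambda^{-2})$. As $\eta\to0$, any limit point of them solves the cyclic equations $f_{i+1}=r+\lambda^{-2}f_i$, which have a unique solution. Therefore
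\begin{align}\label{eq:limits}
P\to\frac{1-\lambda^{-2}}{r}I,\qquad X\to\frac{\lambda^2-1}{r}I,\qquad\mu\to\lambda^{2n}=\mu_0.
\end{align}

Now take any schedule of rate below $m+n/j$. Follow a coordinate as $A_B$ carries it around the cycle; there are $n$ such tracks. Along a track, let $u_t$ be the number of readings and $f_t$ the reciprocal of the filtered variance. Then
\[
f_t\leq\lambda^{-2}f_{t-1}+u_t.
\]
On at least one track, $\liminf_N N^{-1}\sum_{t<N}u_t<1/j$. The partial sums of $u_t-1/j$ then reach a strict new minimum at infinitely many times $t$. At such a time,
\[
u_t+u_{t-1}+\dots+u_{t-l}<(l+1)/j\qquad(0\leq l\leq t).
\]
So the $i$th most recent reading on this track is at least $ij$ steps old, and
\[
f_t\leq\sum_{i\geq1}\lambda^{-2ij}+O(\lambda^{-2t})=\frac1{\lambda^{2j}-1}+O(\lambda^{-2t}).
\]
The loss is therefore at least $(\lambda^{2j}-1)/\max_iP_{ii}$, whatever the schedule. By \eqref{eq:limits}, this tends to
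\[
r\,\frac{\lambda^{2j}-1}{1-\lambda^{-2}}\geq r\lambda^{2j}=\frac1j\,\frac{p-m}{k-m}\,\mu_0^{1/(k-m)}.
\]
Take $\eta$ sufficiently small.\done

\subsection*{Proof of Theorem~\ref{thm:law}}
Put $\rho=k-m$. Since $E^*\leq\gamma^*\tr\Sigma$, it suffices to bound the mean error from below for all schedules, and the loss from above for schedules with $|S_t|\leq m+1$.

\medskip\noindent\emph{Lower bound.} Take a schedule of rate below $k$ with finite mean error $E$, and choose bases $B_t\subseteq S_t$. Then $\tr P_t=O(t)$. Any finite string of bases is one period of a periodic schedule, so Lemma~\ref{lem:lower} gives
\[
J_t\geq2h_*t-O(\log t).
\]

There are finitely many bases, and $\tr\Sigma_{s-1}\geq\tr\Sigma>0$, where $\Sigma_{-1}=\Sigma$. So every spare reading at time $s$ has $\sigma\leq c\tr\Sigma_{s-1}$, with $c$ depending only on the plant. Let $\nu_t$ count the spare readings. There are at most $p$ at each time, so \eqref{eq:J} and Jensen's inequality give
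\[
J_t\leq\nu_t\log\Big(1+\frac{cp}{\nu_t}\sum_{s\leq t}\tr\Sigma_{s-1}\Big).
\]
The right side increases with $\nu_t$, and $\nu_t\leq\rho t$ for large $t$. Dividing by $t$ and taking limits yields $2h_*\leq\rho\log(1+cpE/\rho)$. Hence
\[
E^*(k)\geq\frac{\rho}{cp}\left(e^{2h_*/\rho}-1\right).
\]
Together with $E^*\geq\tr\Sigma$, this shows that $\liminf_{\rho\downarrow0}\rho\log E^*(k)\geq2h_*$.

\medskip\noindent\emph{Upper bound.} Fix $\delta>0$ and a square schedule $\cB$ of period $T$. Let $\Phi$ be its transition matrix over one period and $h=h(\cB)$.

\smallskip\noindent\emph{Step 1. Some schedule $\cP$ containing $\cB$, with at most one spare reading per step, has finite loss $\gamma_0$.}
This is a round-robin argument; compare \cite{Jawaid}. By \eqref{eq:inverse}, $x_{(l+1)T}$ equals $\Phi x_{lT}$ plus known terms and noise of bounded variance. In the same sense, a spare sensor read at a given phase of period $l$ measures $b^Tx_{lT}$, for a vector $b$ depending on the sensor and the phase. List these vectors as $b_1,\dots,b_r$.

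Let $\mathcal U$ be the invariant subspace of $\Phi$ for eigenvalues of modulus at least one. Suppose that $x\in\mathcal U$ and $b_j^T\Phi^lx=0$ for all $j$ and all $l\geq0$. The noise-free trajectory from $x$ with $d_t=-H_{B_t}^{-1}C_{B_t}x_t$ then has zero output. So it obeys $x_{t+1}=\hat Ax_t$ and $C_2x_t=0$, and it decays by Assumption~\ref{ass:det}. Hence $x=0$.

Let $\cP$ take the reading $b_1$ in each of $n$ consecutive periods, then $b_2$ in the next $n$, and so on, repeating this round indefinitely. One round measures $b_j^T\Phi^{(j-1)n+l}x$ for all $j$ and $0\leq l<n$, where $x$ is the state at its start. Since $\Phi$ is invertible on $\mathcal U$, the Cayley--Hamilton theorem and the previous paragraph show that these functionals separate the points of $\mathcal U$.

The component of $x$ in the stable invariant subspace is estimated with bounded error variance by simulation. Each round then determines the component in $\mathcal U$ with bounded error variance. Simulating through the following round gives an unbiased linear estimator of $(x_t,d_t)$ with bounded covariance. SISE does at least as well.

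\smallskip\noindent\emph{Step 2. There is a constant $K\geq0$ such that every schedule $\cS$ containing $\cB$ satisfies}
\begin{align}\label{eq:sparse}
J_t(\cS)\leq(2h+\delta)t+K(\nu_t+1).
\end{align}
Let $N$ be a multiple of $T$. At times $0,N,2N,\dots$, add fictitious readings of every state coordinate with unit noise. This can only increase $J_t$. After each such time, the covariance of $(x,d)$ is bounded by a constant independent of $N$ and $\cS$. So each block of times $(lN,(l+1)N]$ contributes to \eqref{eq:J} at most a constant depending on $N$.

If a block has no actual spare reading, its only contribution comes from the fictitious readings at its end. That contribution is $\log\det(I+X_{(l+1)N})$, and
\[
I+X_{(l+1)N}\leq c'\sum_{i=0}^{N/T}\Phi^i(\Phi^i)^T,
\]
with $c'$ independent of $N$. Choose coordinates in which $\Phi$ is block diagonal, with a single eigenvalue modulus in each block. Bounding the sum block by block shows that the log-determinant is at most $2hN+O(\log N)$. Fix $N$ so large that this is at most $(2h+\delta)N$. At most $\nu_t$ blocks contain spare readings, while time zero and the last incomplete block contribute a constant. This proves \eqref{eq:sparse}.

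\smallskip\noindent\emph{Step 3.} Run the threshold rule with bases $\cB$, available sensors $\cP$, and
\[
\theta=1-e^{-\delta},\qquad\log(1+g)=K+(2h+3\delta)/\rho.
\]
There is at most one skip per step. Lemma~\ref{lem:rule} and \eqref{eq:sparse} give
\[
\nu_t\,(2h+3\delta)/\rho\leq(2h+2\delta)(t+1)+K.
\]
So the rate is below $k$, and at most $m+1$ sensors are read at any time. The loss is at most $\gamma_0(1+g)/\theta$. As $\gamma_0$, $\theta$ and $K$ do not depend on $\rho$, the product of $\rho$ and the logarithm of this bound tends to $2h+3\delta$. Now let $\delta\to0$ and take the infimum over $\cB$.\done

\subsection*{Proof of Theorem~\ref{thm:volume}}
Let $\Sigma(Y,u)=[\diag(Y^{-1},0)+u^{-1}D^TD]^{-1}$. This is the all-sensor update from predicted covariance $Y$ when $R=uI$. We first show that, for $S$ drawn as in the theorem from $X_t=Y$, and for $u>1$,
\begin{align}\label{eq:onestep}
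p+\tr D\Sigma(Y,u)D^T\leq(k-1)u\quad\Longrightarrow\quad\E\,\Omega(Y,S)^{-1}\leq\Sigma(Y,u).
\end{align}

Change coordinates so that $\diag(Y^{-1},0)$ becomes $\diag(\alpha_j)$ and $D^TD$ becomes $\diag(1-\alpha_j)$, with $0\leq\alpha_j\leq1$. At most $p$ of the $\alpha_j$ differ from one. The determinant and adjugate are affine in the weight of each rank-one term. Averaging over independent inclusions with probability $z/(1+z)$ therefore gives
\begin{align*}
\sum_Sz^{|S|}\det\Omega(Y,S)&=(1+z)^p\prod_j\frac{\alpha_j+z}{1+z}=:f(z),\\
\sum_Sz^{|S|}\adj\Omega(Y,S)&=f(z)\diag\Big(\frac{1+z}{\alpha_j+z}\Big).
\end{align*}
The adjugates of singular $\Omega(Y,S)$ are positive semidefinite. So $\E\,\Omega(Y,S)^{-1}$ is at most the coefficient of $z^k$ in the second line divided by that in the first. This is a diagonal matrix. Its $j$th entry is one if $\alpha_j=1$. Otherwise it is
\begin{align}\label{eq:ratio}
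\frac{c_k+c_{k-1}}{\alpha_jc_k+c_{k-1}},\qquad\text{where }\sum_lc_lz^l=\frac{f(z)}{\alpha_j+z}.
\end{align}

Put $z_0=1/(u-1)$, so that $\Sigma(Y,u)=\diag((1+z_0)/(\alpha_j+z_0))$. The polynomial in \eqref{eq:ratio} has only real nonpositive roots. Thus the numbers $c_lz_0^l$ are proportional to the distribution of a sum of independent Bernoulli variables. Its mean is at most
\[
\frac{z_0f'(z_0)}{f(z_0)}=\frac1u\left[p+(1-u^{-1})\tr D\Sigma(Y,u)D^T\right]\leq k-1.
\]
Such a distribution is unimodal, with a mode at the floor or the ceiling of its mean \cite{Darroch}. Hence $z_0c_k\leq c_{k-1}$. This makes \eqref{eq:ratio} at most $(1+z_0)/(\alpha_j+z_0)$, and proves \eqref{eq:onestep}.

Return to the original coordinates. The steady-state all-sensor update has error $K_1\tilde x+K_2v$, where $\tilde x$ is the prediction error. It is unbiased whatever the covariances, so
\[
\Sigma(Y,u)\leq K_1YK_1^T+uK_2K_2^T,\qquad\Sigma=K_1XK_1^T+K_2K_2^T.
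\]
Let $\ell_2=\tr DK_2K_2^TD^T$ and $\gamma=p/(k-1-\ell)$. Define
\[
u_t=\frac{p+\tr DK_1X_tK_1^TD^T}{k-1-\ell_2}>1.
\]
The pair $(X_t,u_t)$ satisfies the hypothesis of \eqref{eq:onestep}. Suppose that $\E X_t\leq\gamma X$, as holds at $t=0$. Then
\[
\E u_t\leq\frac{p+\gamma(\ell-\ell_2)}{k-1-\ell_2}=\gamma,\qquad
\E\Sigma_t\leq K_1(\E X_t)K_1^T+(\E u_t)K_2K_2^T\leq\gamma\Sigma.
\]
Since $\gamma\geq1$, \eqref{eq:sise} gives $\E X_{t+1}\leq\gamma X$, which completes the induction.\done

\subsection*{Proof of Theorem~\ref{thm:cap}}
We use the main theorem of \cite{KLS}: \emph{if $\zeta_j$ are finitely many independent real random variables with finite support and $u_j$ are vectors, then some outcome satisfies}
\begin{align}\label{eq:kls}
\Big\|\sum_j(\zeta_j-\E\zeta_j)u_ju_j^T\Big\|\leq4\Big\|\sum_j\operatorname{var}(\zeta_j)\,|u_j|^2u_ju_j^T\Big\|^{1/2}.
\end{align}
Fix a horizon $N$. We find sets $S_0,\dots,S_N$, each of size at most $k$, such that
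\begin{align}\label{eq:goal}
\Lambda_t(\text{all})\leq300\,(p/k)\,\Lambda_t(\cS)\qquad\text{for all }t\leq N.
\end{align}
This forces each $S_t$ to contain a base. The property is inherited by initial segments, and there are finitely many choices at each step. K\"onig's lemma then supplies an infinite schedule.

\smallskip\noindent\emph{The filter as a matrix.} For data $y=(y_0,\dots,y_N)$, let $\hat\xi_t$ minimize $|\xi|_0^2+\sum_{s\leq t}|y_s-DL_s\xi|^2$, and let $V_t$ be the minimum. Define $(Fy)_t=DL_t\hat\xi_t$. The matrix $F$ is block lower triangular. Its diagonal entries are $\ell_i=a_i^T\Sigma a_i$, and $\sum_i\ell_i=\ell$. We have $V_t\geq V_{t-1}+|y_t-(Fy)_t|^2$, with $V_{-1}=0$. Summing gives the least-squares energy bound (compare \cite{HK})
\begin{align}\label{eq:energy}
|y-Fy|^2\leq|\xi|_0^2+\sum_{s\leq N}|y_s-DL_s\xi|^2\qquad\text{for all }y\text{ and }\xi.
\end{align}
Taking $\xi=0$ yields $\|I-F\|\leq1$. With $\Xi=F+F^T$, it follows that
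\[
\|F\|\leq2,\qquad FF^T\leq\Xi,\qquad F^TF\leq\Xi,\qquad\Xi\leq4I.
\]
In particular, $F=\Xi^{1/2}O_1=O_2\Xi^{1/2}$ for matrices $O_1$, $O_2$ of norm at most one.

\smallskip\noindent\emph{Selection.} Put
\[
\pi_i=\min\Big\{1,\ \frac k4\Big(\frac{\ell_i}{\ell}+\frac1p\Big)\Big\},\qquad
u_{t,i}=\begin{bmatrix}\frac12\Xi^{1/2}e_{t,i}\\[2pt]\sqrt{\pi_i/k}\;e_t\end{bmatrix},
\]
where $e_{t,i}\in\mathbb R^{p(N+1)}$ and $e_t\in\mathbb R^{N+1}$ are coordinate vectors. Let the $\zeta_{t,i}$ be independent, equal to $1/\pi_i$ with probability $\pi_i$ and to zero otherwise.

As $\sum_i\pi_i\leq k/2$, the two diagonal blocks of $\sum u_{t,i}u_{t,i}^T$ have norms at most $1$ and $1/2$. So this matrix has norm at most $3/2$. If $\pi_i=1$, then $\zeta_{t,i}$ has zero variance. Otherwise, using $\ell\geq1$,
\[
\operatorname{var}(\zeta_{t,i})|u_{t,i}|^2\leq\frac{\ell_i}{2\pi_i}+\frac1k\leq\frac{3\ell}{k}.
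\]
The right side of \eqref{eq:kls} is thus at most $4\sqrt{4.5\,\ell/k}\leq1/8$. Take an outcome satisfying \eqref{eq:kls}, and set
\[
S_t=\{i:\zeta_{t,i}\neq0\},\qquad W=\diag(\zeta_{t,i}),\qquad\Delta=W-I.
\]
The diagonal of the lower block in \eqref{eq:kls} gives $|S_t|/k\leq1/2+1/8$. The upper block gives $\|\Xi^{1/2}\Delta\Xi^{1/2}\|\leq1/2$. By the factorizations of $F$,
\begin{align}\label{eq:norms}
\|F\Delta F\|\leq\tfrac12,\qquad\|FWF^T\|\leq\tfrac92,\qquad 0\leq W\leq(4p/k)I.
\end{align}

\smallskip\noindent\emph{Every initial segment.} Since $F$ is block lower triangular, the leading blocks of the products in \eqref{eq:norms} are the products of the leading blocks. So \eqref{eq:norms} holds on every horizon $t\leq N$, as does \eqref{eq:energy}. Fix such a horizon and a vector $\xi$. Let $y_s=DL_s\xi$, let $\alpha=|\xi|_0$, and let $\beta$ be the norm of the selected entries of $y$. By \eqref{eq:energy}, the residual $r=y-Fy$ satisfies $|r|\leq\alpha$. Also,
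\[
FW(y-r)=FWFy=y-r-Fr+F\Delta Fy.
\]
By \eqref{eq:norms}, the left side has norm at most $\sqrt{18p/k}\,(\alpha+\beta)$. Therefore
\[
\tfrac12|y|\leq3\alpha+\sqrt{18p/k}\,(\alpha+\beta).
\]
The Cauchy--Schwarz inequality and $p\geq k$ now give
\[
\alpha^2+|y|^2\leq\left[1+4(3+\sqrt{18})^2+72\right]\frac pk\,(\alpha^2+\beta^2)\leq300\,\frac pk\,(\alpha^2+\beta^2).
\]
By \eqref{eq:info}, this is \eqref{eq:goal}.\done

\end{document}
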